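# A short proof of uniform validity for the kernel-smoothed decorrelated score

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Ning, Smith and Zhao introduced a kernel-smoothed decorrelated score for testing the coefficients of a high-dimensional linear rule fitted with a piecewise linear loss. We give a short, self-contained proof of its uniform validity, with and without estimated weights. Conditionally on all covariates but one, perturbing the rule only moves a threshold on the real line. Taylor expansion at this threshold gives every bias bound, and one maximal inequality controls the sampling error. The proof needs no margin exponent and works under weaker rate conditions. We make explicit two eigenvalue bounds that the original statement omits, and show by counterexample that neither can be left out.

## 1 Introduction

A high-dimensional classifier is usually obtained by minimizing a penalized surrogate of the classification error. Deciding which covariates matter then calls for tests and confidence intervals for its coefficients. For smooth losses these are supplied by the debiased lasso of van de Geer et al. (2014) and the decorrelated score of Ning and Liu (2017). Liang et al. (2022) extended the latter to treatment rules with estimated weights.

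The hinge loss falls outside this theory because its derivative jumps. Its expected score can nevertheless be smooth. Belloni et al. (2015) and Janková and van de Geer (2016) exploited this phenomenon in median and quantile regression. For the support vector machine, Koo et al. (2008) obtained a Hessian and a Bahadur representation by integrating along a continuous covariate. Peng et al. (2016) proved a high-dimensional error bound, and Wang et al. (2019) studied distributed inference. Zhou et al. (2026) analyze a different debiased estimator, based on a convolution-smoothed hinge loss.

The closest work is Liang, Ning, Smith and Zhao (2026), hereafter LNSZ, to whom the procedure and the validity statements studied here are due. Their Theorem 1 asserts that the test is valid uniformly over null coordinates and significance levels, and their Theorem 2 allows nuisance parameters. Our numbering and comparisons refer to the main text of the arXiv version. None of their lemmas is used.

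We prove both theorems by one argument, which rests on three observations.

1. The effect of estimating the rule, on the gradient and on the Hessian alike, is governed by a scalar displacement at each kink of the loss.
2. The second moment that bounds the fluctuation of the score also gives consistency of the variance estimator, by the triangle inequality.
3. The maximum over coordinates stands outside the probability. It therefore suffices to prove an ordinary central limit theorem along the worst sequence of coordinates.

The tools are standard. Integration along one covariate comes from Koo et al. (2008). Conditioning fold by fold and arguing along sequences follow Chernozhukov et al. (2018). The lasso step follows Bickel et al. (2009) and van de Geer et al. (2014).

Sections 2 and 3 recall the procedure and its weighted version. Section 4 states the results, and Section 5 discusses their scope. Appendix A contains the whole proof. Appendix B examines the eigenvalue conditions.

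## 2 Inference for classification problems

### 2.1 The classification problem

The data are $n$ independent copies of $(X,A)\in\mathbb R^p\times\{-1,1\}$. Their law may depend on $n$, and $p\to\infty$. The loss $\phi$ is fixed, convex and piecewise linear, with
$$\phi'(t)=\Delta_0+\sum_{j=1}^J\Delta_j1\{t\ge t_j\}.$$
Let $\beta^*$ minimize $\mathbb E\phi(AX^\top\beta)$, and let $\mathcal H_0=\{l:\beta^*_l=0\}$. Define
$$\psi=A\phi'(AX^\top\beta^*),\qquad \Gamma=\sum_j\Delta_j\,\mathbb E\big[\delta(t_j-AX^\top\beta^*)XX^\top\big].$$
Here $\delta$ is the Dirac function, and (10) below writes the Hessian $\Gamma$ as an ordinary expectation.

Let $e_l$ be the $l$-th coordinate vector, and let $v_l^*$ minimize $v^\top\Gamma v$ subject to $e_l^\top v=1$. In the notation of LNSZ, $X^\top v_l^*=X_l-X_{-l}^\top w_l^*$. The normal equations are
$$\Gamma v_l^*=I_le_l,\qquad I_l=v_l^{*\top}\Gamma v_l^*. \tag{1}$$

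### 2.2 The kernel-smoothed decorrelated score

The local kernel $H$ is bounded, equals $0$ on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$. The global kernel $G$ is a positive, square-integrable density with mean zero and finite variance. Put $G_h(t)=G(t/h)/h$ and
$$\tilde\phi'(t)=\Delta_0+\sum_j\Delta_jH\Big(\frac{t-t_j}{h_{\rm lo}}\Big),\qquad \tilde\psi_\beta=A\tilde\phi'(AX^\top\beta),\qquad g_\beta=\sum_j\Delta_jG_{h_{\rm gb}}(t_j-AX^\top\beta).$$

Split the sample into a fixed number $K$ of equal folds, and compute a pilot estimator $\hat\beta^{(-k)}$ without fold $k$. LNSZ minimize the training loss plus $\lambda_n\|\beta\|_1$, but only the error bound of the pilot will matter. Inside the sample mean $\hat{\mathbb E}_n$, the symbol $\hat\beta$ stands for $\hat\beta^{(-k)}$ at observations in fold $k$. Set
$$\hat\Gamma=\hat{\mathbb E}_n[g_{\hat\beta}XX^\top],\qquad \hat v_l\in\operatorname*{argmin}_{e_l^\top v=1}\big\{v^\top\hat\Gamma v+\mu_n\|v\|_1\big\}. \tag{2}$$
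Let $\hat\beta_{{\rm null}(l)}$ be $\hat\beta$ with coordinate $l$ set to zero. The score and its variance estimator are
$$S_{{\rm null}(l)}=\hat{\mathbb E}_n\big[\tilde\psi_{\hat\beta_{{\rm null}(l)}}X^\top\hat v_l\big],\qquad \hat\sigma_l^2=\hat{\mathbb E}_n\big[(\tilde\psi_{\hat\beta}X^\top\hat v_l)^2\big].$$
These are the statistics of Algorithm 1 of LNSZ.

### 2.3 Confidence intervals

Intervals are centered at the one-step estimator $\tilde\beta_l=\bar\beta_l-S_l/\hat I_l$, where
$$\bar\beta_l=\frac1K\sum_k\hat\beta_l^{(-k)},\qquad S_l=\hat{\mathbb E}_n[\tilde\psi_{\hat\beta}X^\top\hat v_l],\qquad \hat I_l=\hat v_l^\top\hat\Gamma\hat v_l.$$

## 3 The weighted classification framework

For missing labels or treatment rules, each observation carries weights $\bar W_a$, $a=\pm1$, that depend on nuisance parameters. Put $W_a=\mathbb E[\bar W_a\mid X]$, and let $\beta^*$ minimize $\sum_a\mathbb E[W_a\phi(aX^\top\beta)]$. With estimated weights $\hat W_a$, the definitions become
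$$\begin{aligned}
\psi&=\sum_aa\bar W_a\phi'(aX^\top\beta^*),&\Gamma&=\sum_{a,j}\Delta_j\mathbb E\big[W_a\delta(t_j-aX^\top\beta^*)XX^\top\big],\\
\tilde\psi_\beta&=\sum_aa\hat W_a\tilde\phi'(aX^\top\beta),&g_\beta&=\sum_{a,j}\Delta_j\hat W_aG_{h_{\rm gb}}(t_j-aX^\top\beta).
\end{aligned}\tag{3}$$
Section 2 is the case $\hat W_a=\bar W_a=1\{A=a\}$.

Algorithm 2 of LNSZ fits the weights on one half of the sample and applies Section 2 to the other half. It then exchanges the halves and averages the two values of $S_{{\rm null}(l)}$ and of $\hat\sigma_l^2$. We average $\bar\beta_l$, $S_l$ and $\hat I_l$ in the same way. Negative weights are allowed as long as the procedure is defined, that is, the minimum in (2) is attained.

## 4 Theoretical properties

### 4.1 Validity without nuisance parameters

LNSZ impose the following conditions, with constants independent of $n$.

**(a)** Almost surely $\|X\|_\infty\le M$ and $|X^\top\beta^*|\le C$. For some $j_0$ we have $|\beta^*_{j_0}|\ge c>0$, and the conditional density of $X_{j_0}$ given $(X_{-j_0},A)$ has uniformly bounded first and second derivatives on $\mathbb R$.

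**(b)** For some $\gamma>0$ and all small $t>0$, $\max_{a,j}\mathbb P(|t_j-aX^\top\beta^*|\le t)\le Ct^\gamma$.

**(c)** The eigenvalues of $\mathbb E[\psi^2XX^\top]$ lie in a fixed compact subset of $(0,\infty)$.

We do not use (b). We do need the following two bounds.

**(c′)** $\lambda_{\min}(\Gamma)\ge\kappa>0$ and $\lambda_{\max}(\mathbb E[XX^\top])\le C$.

Neither is listed by LNSZ, but Proposition 1 below shows that their statement requires both. The first underlies the lasso rate $s'\mu_n$ used in their discussion, and its smooth analogue is assumed in Liang et al. (2022). The second turns an $\ell_2$ bound on the pilot into a bound on its predictions.

Let $s'=\max_l\|w_l^*\|_0$, and let $R\ge1$ be an almost sure bound on $\max_l|X_{-l}^\top w_l^*|$. Assume that $\max_k\|\hat\beta^{(-k)}-\beta^*\|_2\le\Delta_\beta$ with probability tending to one, and put
$$\epsilon_n=\sqrt{\frac{\log p}{nh_{\rm gb}}}+h_{\rm gb}^2+\Delta_\beta .$$

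**Theorem 1.** *Assume (a), (c) and (c′). Let $\mu_n\ge C_0R\epsilon_n$ for a sufficiently large constant $C_0$, and suppose that*
$$\frac{R^4}{n}+R^2\Delta_\beta+\sqrt nR(h_{\rm lo}+\Delta_\beta^2)+s'\mu_n\sqrt{\log p}+\sqrt{ns'}\,\mu_n\Delta_\beta\to0. \tag{4}$$
*Then*
$$\max_{l\in\mathcal H_0}\sup_{\alpha\in(0,1)}\Big|\mathbb P\Big(\big|\sqrt n\,S_{{\rm null}(l)}/\hat\sigma_l\big|\le\Phi^{-1}(1-\alpha/2)\Big)-(1-\alpha)\Big|\to0. \tag{5}$$

**Corollary 1.** *If moreover (4) holds with $\max(s',1)$ in place of $s'$, then (5) holds for the statistic $\sqrt n\,\hat I_l(\tilde\beta_l-\beta_l^*)/\hat\sigma_l$, with the maximum taken over all $l$.*

For comparison, LNSZ take $\mu_n\asymp R\epsilon_n$ and require
$$\begin{gathered}
R=o(n^{1/6}),\qquad s'\sqrt{\log p/(nh_{\rm gb})}\to0,\\
\sqrt nR\big(h_{\rm lo}+\sqrt{\log p}\,\Delta_\beta^{2\gamma/(\gamma+2)}\big)\to0,\\
\sqrt n\,s'\mu_n\big(\sqrt{\log p/n}+h_{\rm lo}+\Delta_\beta\big)\to0,\\
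\big(Rs'\mu_n+R^2\sqrt{\log p/n}+R^2\Delta_\beta+R^2h_{\rm lo}\big)\sqrt{\log p}\to0.
\end{gathered}\tag{6}$$
We read their statement with the usual conventions. The constant in the penalty is large enough, and $G$ has the integrability behind the rates in $\epsilon_n$. Also $R\ge1$, since $s'=R=0$ would make (6) empty.

Conditions (6) imply (4). The first and last lines control its first two terms. The second line controls the third term, because $\Delta_\beta\to0$ and $2\gamma/(\gamma+2)<2$. The third line controls the remaining two terms.

**Remark 1.** The weaker rates matter. If $\gamma>1$, the density of $aX^\top\beta^*$ vanishes at every kink, and $\Gamma=0$. If $\gamma\le1$, then (6) demands $\Delta_\beta=o(n^{-3/4})$, which is faster than the parametric rate. In contrast, (4) admits the rate $\Delta_\beta\asymp\sqrt{\|\beta^*\|_0\log p/n}$ of Peng et al. (2016). For instance, take $h_{\rm lo}=1/n$, $h_{\rm gb}=n^{-1/5}$ and $\mu_n=C_0R\epsilon_n$, with $R$, $s'$, $\|\beta^*\|_0$ and $\log p$ bounded by powers of $\log n$.

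**Remark 2.** The last term of (4) involves the $\ell_2$ error $\sqrt{s'}\mu_n$ of $\hat v_l$ rather than its $\ell_1$ error $s'\mu_n$. LNSZ obtain this improvement with a more expensive splitting scheme. Theorem 1 shows that their original algorithm already has it.

**Proposition 1.** *For each of the two bounds in (c′), there are distributions and pilots that satisfy the other bound, Conditions (a)–(c) and (6), but violate (5).*

### 4.2 Validity with nuisance parameters

Now $\psi$ and $\Gamma$ are those of (3). The weights satisfy the following conditions.

**(d)** The functions $W_a$, $\partial_{x_{j_0}}W_a$, $\partial^2_{x_{j_0}}W_a$ and $\mathbb E[\bar W_a^4\mid X]$ are uniformly bounded.

**(e)** $\sup|\hat W_a-\bar W_a|=O_p(n^{-\zeta})$ and $\sup|\mathbb E[\hat W_a\mid X]-W_a|=O_p(n^{-\eta})$, where the expectation holds the fitted nuisance parameters fixed.

These are the corresponding conditions of LNSZ. We read their boundedness of the weights as covering $\bar W_a$, and retain from it only a fourth moment.

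**Theorem 2.** *Assume (d), (e) and the hypotheses of Theorem 1, with the pilot bound holding on each half. If $\sqrt nRn^{-\eta}\to0$ and $Rn^{-\zeta}\to0$, then (5) holds for the procedure of Section 3.*

**Corollary 2.** *Corollary 1 extends to this procedure under the hypotheses of Theorem 2.*

The rate conditions in Theorem 2 of LNSZ imply (6) and both additional limits. Their penalty has a further term $Rn^{-\eta}/h_{\rm gb}$, which is permitted here but not needed. It is immaterial whether their Condition (c) is read with or without weights, as Appendix B.2 shows.

## 5 Discussion

The kinks of the loss enter the proof only through one-dimensional integrals. Once these are bounded, what remains is the usual analysis of a decorrelated score. In particular, no derivative of the local kernel is ever taken.

Three questions lie outside this argument. Simultaneous tests of a growing number of coefficients need a Gaussian approximation for a maximum, which (5) does not provide. Unbounded designs would need moment versions of the bounds in Lemma 1. Finally, as in the theorems of LNSZ, the penalty $\mu_n$ is deterministic, so its choice by cross-validation is not covered.

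## Appendix A Proofs of the theorems and corollaries

We use the notation (3) throughout. For Theorem 1, take $\hat W_a=\bar W_a=1\{A=a\}$ and $\rho=\nu=0$ below. Write $h=h_{\rm gb}$ and $\Delta=\Delta_\beta$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $\phi,H,G,K$ and the constants in the conditions.

### A.1 Two lemmas

**Lemma 1.** *Fix $\beta$ with $\|\beta-\beta^*\|_2\le\Delta\le c/2$. Fix weight functions with $|\hat W_a-\bar W_a|\le\nu\le1$ and $|\mathbb E[\hat W_a\mid X]-W_a|\le\rho$. Put $r_\beta=\tilde\psi_\beta-\psi$. If $|X^\top v|\le B$ almost surely, then*

*(i) $\mathbb Er_\beta^2\lesssim h_{\rm lo}+\Delta+\nu^2$ and $\mathbb Eg_\beta^2\lesssim1/h$;*

*(ii) $\|\mathbb E[r_\beta X]\|_2\lesssim h_{\rm lo}+\Delta+\rho$;*

*(iii) $|\mathbb E[r_\beta X^\top v]-v^\top\Gamma(\beta-\beta^*)|\lesssim B(h_{\rm lo}+\Delta^2+\rho)$;*

*(iv) $\|\mathbb E[g_\beta XX^\top]v-\Gamma v\|_\infty\lesssim B(h^2+\Delta+\rho)$.*

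*Proof.* After relabeling and possibly changing the sign of one covariate, $j_0=1$ and $\beta_1^*\ge c$. Thus $\beta_1\ge c/2$. Let $X(x)=(x,X_{-1})$, let $f$ be the conditional density of $X_1$ given $X_{-1}$, and put $f_a(x)=W_a(X(x))f(x)$. Then
$$\mathbb E[\bar W_aF(X)]=\mathbb E\int F(X(x))f_a(x)\,dx. \tag{7}$$
The functions $f$ and $f_a$ vanish outside $[-M,M]$ and are bounded together with their first two derivatives. This follows from (a) and (d). For Theorem 1 it follows from (a) alone, because then $f_a(x)=\mathbb P(A=a\mid X_{-1})f(x\mid X_{-1},A=a)$.

For $u\in\mathbb R^p$ put $N_u=|X^\top u|+|u_1|$. Then
$$|X(x)^\top u|\lesssim N_u\ \text{ for bounded }x,\qquad \mathbb EN_u^2\lesssim\|u\|_2^2,\qquad N_v\lesssim B. \tag{8}$$
The second bound uses (c′). For the third, if $v_1\ne0$, the bounded conditional density gives $1=\mathbb P(|X^\top v|\le B)\lesssim B/|v_1|$.

*The threshold.* Fix a pair $(a,j)$, which we suppress in the notation. Let $x_\beta=(at_j-X_{-1}^\top\beta_{-1})/\beta_1$, so that
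$$aX(x)^\top\beta-t_j=a\beta_1(x-x_\beta).$$
The point $x_*=x_{\beta^*}=X_1+(at_j-X^\top\beta^*)/\beta_1^*$ is bounded. By (8), the displacement $D=x_*-x_\beta$ therefore satisfies
$$D=X(x_*)^\top(\beta-\beta^*)/\beta_1,\qquad \mathbb ED^2\lesssim\Delta^2. \tag{9}$$
In these coordinates the Hessian is
$$\Gamma=\sum_{a,j}\frac{\Delta_j}{\beta_1^*}\,\mathbb E\big[f_a(x_*)X(x_*)X(x_*)^\top\big]. \tag{10}$$

*The gradient.* Suppose for now that $\hat W_a=\bar W_a$. Then $r_\beta=\sum_{a,j}\Delta_j\bar W_a\chi(X_1)$, where
$$\chi(x)=aH\big(a\beta_1(x-x_\beta)/h_{\rm lo}\big)-a1\{a(x-x_*)\ge0\}.$$
For either sign $a$, this bounded function equals $1\{x>x_\beta\}-1\{x>x_*\}$ outside a set of length $2h_{\rm lo}/\beta_1$. Hence $\int|\chi|\lesssim h_{\rm lo}+|D|$. By (7)–(9) and Cauchy–Schwarz,
$$\mathbb Er_\beta^2\lesssim h_{\rm lo}+\Delta,\qquad |\mathbb E[r_\beta X^\top u]|\lesssim\mathbb E[N_u(h_{\rm lo}+|D|)]\lesssim\|u\|_2(h_{\rm lo}+\Delta).$$
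This proves (ii) and the first half of (i).

Next let $q(x)=f_a(x)X(x)^\top v$. By (8), $q$ and $q'$ are $O(B)$, so
$$\int\chi q=\int_{x_\beta}^{x_*}q+O(Bh_{\rm lo})=q(x_*)D+O\big(B(h_{\rm lo}+D^2)\big).$$
By (9), $D=X(x_*)^\top(\beta-\beta^*)/\beta_1^*+O(\Delta|D|)$. Take expectations, multiply by $\Delta_j$ and sum over $(a,j)$. Comparison with (10) gives (iii).

*The Hessian.* Now let $q(x)=f_a(x)X(x)_iX(x)^\top v$ for a coordinate $i$. Then $q$, $q'$ and $q''$ are $O(B)$. Since $G$ has mean zero and finite variance,
$$\begin{aligned}\int G_h\big(a\beta_1(x_\beta-x)\big)q(x)\,dx&=\frac1{\beta_1}\int G(t)\,q\Big(x_\beta-\frac{aht}{\beta_1}\Big)dt\\&=\frac{q(x_\beta)}{\beta_1}+O(Bh^2)=\frac{q(x_*)}{\beta_1^*}+O\big(B(h^2+|D|+\Delta)\big).\end{aligned}$$
Taking expectations and summing gives (iv). The same substitution, with $f$ in place of $q$, shows that $G_h(t_j-aX^\top\beta)$ has mean $O(1)$ and second moment $O(1/h)$. This completes (i).

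*Estimated weights.* Replacing $\bar W_a$ by $\hat W_a$ changes $r_\beta$ by $O(\nu)$, and keeps the conditional second moments of the weights bounded. It changes $\mathbb E[r_\beta\mid X]$ by $O(\rho)$, and $\mathbb E[g_\beta\mid X]$ by $O(\rho)$ in $L^1$. These changes give the terms in $\nu$ and $\rho$. ∎

The second lemma is a standard form of Nemirovski's inequality; compare Dümbgen et al. (2010).

**Lemma 2.** *Let $Y_1,\dots,Y_m\in\mathbb R^N$ be i.i.d. with $\mathbb E\|Y_1\|_\infty^2\le B^2$, and put $T=\|m^{-1}\sum_iY_i-\mathbb EY_1\|_\infty$. For every $t>0$,*
$$\mathbb P\Big(T>B\big(\sqrt{8\log(2N)}+t\big)/\sqrt m\Big)\le2/t^2.$$

*Proof.* We use three textbook inequalities (Boucheron et al., 2013). With independent random signs $\xi_i$, symmetrization and the sub-Gaussian maximal inequality give
$$\mathbb ET\le\frac2m\mathbb E\Big\|\sum_i\xi_iY_i\Big\|_\infty\le\frac{2\sqrt{2\log(2N)}}m\,\mathbb E\Big(\sum_i\|Y_i\|_\infty^2\Big)^{1/2}\le B\sqrt{\frac{8\log(2N)}m}.$$
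Replacing $Y_i$ by an independent copy $Y_i'$ changes $T$ by at most $\|Y_i-Y_i'\|_\infty/m$. The Efron–Stein inequality gives $\operatorname{Var}T\le\frac12\sum_i\mathbb E\|Y_i-Y_i'\|_\infty^2/m^2\le2B^2/m$. Now apply Chebyshev's inequality. ∎

### A.2 Proof of Theorems 1 and 2

Fix any sequence $l=l_n$, and drop the index from $v_l^*$ and $\hat v_l$. Put
$$Z=X^\top v^*,\qquad d=\hat v-v^*,\qquad \sigma^2=\mathbb E(\psi Z)^2.$$
Then $|Z|\le M+R\lesssim R$, and (c) gives $\sigma\gtrsim\|v^*\|_2\ge1$. Since $\phi$ is Lipschitz and $X^\top\beta^*$ has no atoms, we may differentiate the risk at its minimizer to get $\mathbb E[\psi X]=0$.

For Theorem 2, Steps 1–3 concern one half of the sample. Obtain $\rho$ and $\nu$ by multiplying $n^{-\eta}$ and $n^{-\zeta}$ by a factor that diverges slowly enough that $\sqrt nR\rho\to0$ and $R\nu\to0$.

We apply the lemmas to each fold conditionally on the data outside it. Those data determine its pilot and the fitted weights, which satisfy the hypotheses of Lemma 1 with probability tending to one. Let $\bar{\mathbb E}$ denote expectation over a new observation with the fitted quantities fixed, averaged over the folds. Since $K$ is fixed, the bounds for the separate folds may simply be added. All bounds below hold with probability tending to one.

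**Step 1: the decorrelation vector.** Apply Lemma 2, with $t=\sqrt{\log p}$, to $g_{\hat\beta}XX^\top$ and $g_{\hat\beta}XZ$. Lemma 1(i) bounds their second moments, and Lemma 1(iv), with $v=e_i$ or $v=v^*$, bounds their biases. Since $\rho\le n^{-1/2}\le\epsilon_n$, for $C_0$ large enough we obtain
$$\max_{i,i'}|\hat\Gamma_{ii'}-\Gamma_{ii'}|\lesssim\epsilon_n,\qquad \|(\hat\Gamma-\Gamma)v^*\|_\infty\le\mu_n/4. \tag{11}$$
As $d_l=0$, equation (1) gives $d^\top\Gamma v^*=0$, and sparsity gives $\|v^*\|_1-\|\hat v\|_1\le2\sqrt{s'}\|d\|_2-\|d\|_1$. Comparing the objective (2) at $\hat v$ and $v^*$ therefore yields
$$d^\top\hat\Gamma d+\tfrac12\mu_n\|d\|_1\le2\mu_n\sqrt{s'}\|d\|_2. \tag{12}$$
We have $d^\top\hat\Gamma d\ge0$, since otherwise the objective would be unbounded below along $\hat v+td$. Thus $\|d\|_1\le4\sqrt{s'}\|d\|_2$. By (11) and $s'\epsilon_n\to0$,
$$d^\top\hat\Gamma d\ge\big(\kappa-O(s'\epsilon_n)\big)\|d\|_2^2\ge\tfrac12\kappa\|d\|_2^2.$$
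Substituting in (12) gives
$$\|d\|_2\lesssim\sqrt{s'}\mu_n,\qquad\|d\|_1\lesssim s'\mu_n=o(1). \tag{13}$$

**Step 2: the score.** Let $b^{(-k)}$ be $\hat\beta^{(-k)}$ or, when $l\in\mathcal H_0$, its null version. In both cases $\|b^{(-k)}-\beta^*\|_2\le\Delta$. Lemma 1(i) and (4) give
$$\bar{\mathbb E}[r_b^2Z^2]\lesssim R^2(h_{\rm lo}+\Delta+\nu^2)=o(1),\qquad \bar{\mathbb E}\tilde\psi_b^2\lesssim1. \tag{14}$$
Since $\mathbb E[\psi X]=0$,
$$\hat{\mathbb E}_n[\tilde\psi_bX^\top\hat v]-\hat{\mathbb E}_n[\psi Z]=\bar{\mathbb E}[r_bZ]+(\hat{\mathbb E}_n-\bar{\mathbb E})[r_bZ]+d^\top\bar{\mathbb E}[r_bX]+d^\top(\hat{\mathbb E}_n-\bar{\mathbb E})[\tilde\psi_bX].$$
Write $\bar b_l=K^{-1}\sum_kb_l^{(-k)}$, and consider the four terms in order.

- The first is $I_l(\bar b_l-\beta_l^*)+O(R(h_{\rm lo}+\Delta^2+\rho))$, by Lemma 1(iii) and (1).
- The second is $o_p(n^{-1/2})$, by (14) and Chebyshev's inequality.
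- The third is $O(\sqrt{s'}\mu_n(h_{\rm lo}+\Delta+\rho))$, by Lemma 1(ii) and the $\ell_2$ bound in (13).
- The fourth is $O(s'\mu_n\sqrt{\log p/n})$, by Lemma 2, (14) and the $\ell_1$ bound in (13).

The last two bounds use only norms of $d$, so its dependence on the data is harmless. By (4) and $\sqrt nR\rho\to0$,
$$\hat{\mathbb E}_n[\tilde\psi_bX^\top\hat v]=\hat{\mathbb E}_n[\psi Z]+I_l(\bar b_l-\beta_l^*)+o_p(n^{-1/2}). \tag{15}$$

**Step 3: the variance.** Write $\|Y\|_n=(\hat{\mathbb E}_nY^2)^{1/2}$. The triangle inequality, (13), (14) and Markov's inequality give
$$\big|\hat\sigma_l-\|\psi Z\|_n\big|\le\|r_{\hat\beta}Z\|_n+M\|d\|_1\|\tilde\psi_{\hat\beta}\|_n=o_p(1).$$
Moreover, $\mathbb E(\psi Z/\sigma)^4\lesssim R^4=o(n)$. Chebyshev's inequality gives $\|\psi Z\|_n/\sigma\to1$ in probability, and hence $\hat\sigma_l/\sigma\to1$ in probability.

**Step 4: the limit.** For Theorem 2, averaging over the two halves preserves this limit and gives (15) with the full sample mean. Now choose $l_n\in\mathcal H_0$ to attain the maximum in (5), and take $b=\hat\beta_{{\rm null}(l)}$. Then $\bar b_l=\beta_l^*=0$, so
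$$\sqrt n\,S_{{\rm null}(l)}/\hat\sigma_l=\sqrt n\,\hat{\mathbb E}_n[\psi Z]/\sigma+o_p(1).$$
The fourth-moment bound in Step 3 is Lyapunov's condition, so the right side converges in law to $N(0,1)$. Since $\Phi$ is continuous, the distribution functions converge uniformly. This proves (5). ∎

### A.3 Proof of Corollaries 1 and 2

Replace $s'$ by $\max(s',1)$. By (1) and (11)–(13),
$$|\hat I_l-I_l|\le d^\top\hat\Gamma d+\tfrac14\mu_n\big(2\|d\|_1+\|v^*\|_1\big)\lesssim\sqrt{s'}\mu_n\|v^*\|_2.$$
The resulting bound survives averaging over the halves. It implies $\hat I_l>0$, because $I_l\ge\kappa\|v^*\|_2^2$. Taking $b=\hat\beta$ in (15) gives
$$\hat I_l(\tilde\beta_l-\beta_l^*)=-\hat{\mathbb E}_n[\psi Z]+(\hat I_l-I_l)(\bar\beta_l-\beta_l^*)+o_p(n^{-1/2}).$$
The middle term is $O(\sqrt{s'}\mu_n\sigma\Delta)=o(\sigma n^{-1/2})$. Conclude as in Step 4, with $l_n$ the worst of all coordinates. ∎

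## Appendix B The eigenvalue conditions

### B.1 Proof of Proposition 1

Use the hinge loss and test $l=2$. Let $X=AV$, where $A$ is a fair sign independent of $V$. All statistics then depend only on $V$. Take $p=n^4$ and $h_{\rm lo}=1/n$, and let $h=h_{\rm gb}\asymp n^{-1/5}$ be a power of $1/4$. Let $\mu_n$ be any sufficiently large multiple of $n^{-2/5}\sqrt{\log n}$. Choose $G$ smooth, even, nonincreasing on $[0,\infty)$, and equal to $e^{-4^j}$ on $[4^j,2\cdot4^j]$ for all large $j$.

Each observation has a uniformly chosen latent type. Given the type, $V_1$ is independent of $V_{-1}$ and has a fixed smooth density with compact support. The type I density is positive at $1$, and is chosen so that $\mathbb E[V_11\{V_1<1\}]=0$ in the whole population.

In both examples $\mathbb E[V1\{V_1<1\}]=0$ and $\Gamma$ is positive definite, so $\beta^*=e_1$. Conditions (a) and (b) hold, with $\gamma=1$. We shall have $s'\le2$, $R\asymp1$ and $\Delta_\beta\lesssim n^{-2}$, so (6) holds too.

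**Without the upper bound.** There are two types. For type I, $V_2,\dots,V_p$ are independent fair signs. For type II, $V_1$ has support in $(2,3)$ and $V_2=\dots=V_p=1$. Then (c) holds, $\Gamma$ is a fixed positive multiple of the identity, and $s'=0$. Take the pilot
$$\hat\beta=e_1-\frac3{p-2}\sum_{i\ge3}e_i.$$

Type II observations have $V^\top\hat\beta<0$, so their contribution to $\hat\Gamma$ is exponentially small in $1/h$. The type I contribution to $\hat\Gamma_{2i}$, $i\ne2$, has mean zero, and $\mathbb Eg_{\hat\beta}^2\lesssim1/h$. By Lemma 2, with probability tending to one, $\max_{i\neq2}|\hat\Gamma_{2i}|<\mu_n/2$ and hence $\hat v_2=e_2$. Consequently $S_{{\rm null}(2)}\to-1/2$ in probability, while $\hat\sigma_2$ stays bounded. The test rejects a true hypothesis with probability tending to one.

**Without the lower bound.** There are three types. The support of $V_1$ lies in $(7/8,15/16)$ for type II and in $(1/2,3/4)$ for type III. Let $\xi,V_5,\dots,V_p$ be independent fair signs, put $\tau=\sqrt{3/n}$, and set
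$$(V_2,V_3,V_4)=(U_1+U_2,\;U_1+U_3,\;U_1-U_3),\qquad U=\begin{cases}(\xi,0,0)&\text{for type I},\\(0,\xi,\tau)&\text{for type II},\\(0,0,\xi-\tau)&\text{for type III}.\end{cases}$$
Within type I, replace $U$ by three independent fair signs with probability $n^{-2}$. With probability tending to one this replacement never occurs in the sample.

In the coordinates $(V_1,U,V_5,\dots,V_p)$, the matrices $\mathbb E[VV^\top]$ and $\mathbb E[1\{V_1<1\}VV^\top]$ are within $o(1)$ of diagonal matrices with entries of order one. Thus (c) and the upper bound in (c′) hold. In the same coordinates, $\Gamma$ is a fixed multiple of $\operatorname{diag}(1,1,n^{-2},n^{-2},1,\dots,1)$. Hence $s'\le2$, and $v_l^*=e_l$ for $l\notin\{2,3,4\}$. For distinct $l,l'\in\{2,3,4\}$, comparison with $e_l-e_{l'}$ gives $I_l\lesssim n^{-2}$. Therefore $\|v_l^*\|_2\lesssim1$, and we may take $R\asymp1$.

Take $\hat\beta=\beta^*$. The weight $g=g_{\hat\beta}$ equals $g_2=h^{-1}e^{-1/(16h)}$ on type II and $g_3=h^{-1}e^{-1/(4h)}$ on type III. Note that $g_2=o(\mu_n)$ and $g_3=o(g_2/n)$.

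First restrict (2) to $v=e_2-w_3e_3-w_4e_4$, and put $u=w_3+w_4$ and $t=w_3-w_4$. Then $V^\top v=(1-u)U_1+U_2-tU_3$. Up to a constant, the objective is
$$Q(1-u)^2+F(t)+\mu_n\max(|u|,|t|),$$
where $Q=\hat{\mathbb E}_n[1_{\rm I}\,g]$ converges in probability to a positive constant and
$$F(t)=g_2\hat{\mathbb E}_n[1_{\rm II}(\xi-t\tau)^2]+g_3t^2\hat{\mathbb E}_n[1_{\rm III}(\xi-\tau)^2].$$
The variables $z_1=\sqrt{3n}\,\hat{\mathbb E}_n[1_{\rm II}\xi]$ and $z_2=\sqrt{3n}\,\hat{\mathbb E}_n[1_{\rm III}\xi]$ converge jointly in law to independent standard normals $Z_1,Z_2$. The quadratic $F$ is minimized at $z_1+o_p(1)$.

Comparison with $(u,t)=(1,0)$ shows that the restricted minimizer lies in $[-2,2]^2$. There $F'=o(\mu_n)$, which forces $|t|\le|u|$. Optimality in $u$ gives $|1-u|\le\mu_n/(2Q)$. Since $t$ minimizes $F$ on $[-u,u]$, we get $t=[z_1]+o_p(1)$, where $[z]=\max(-1,\min(z,1))$.

At this point, the derivative of the quadratic form in each direction $i\notin\{2,3,4\}$ is $2(1-u)\hat{\mathbb E}_n[1_{\rm I}\,g\xi V_i]+O(g_2)$. By Lemma 2 this is $o_p(\mu_n)$, uniformly in $i$. The restricted minimizer therefore solves (2). Because $g>0$, all solutions have the same sample residuals. It follows that
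$$-\sqrt{3n}\,S_{{\rm null}(2)}=z_1-[z_1]z_2+o_p(1),\qquad3\hat\sigma_2^2=1+[z_1]^2+o_p(1).$$
The absolute test statistic thus converges in law to $|T|$, where $T=(Z_1-[Z_1]Z_2)/\sqrt{1+[Z_1]^2}$. Finally,
$$\mathbb ET^2-1=\mathbb E\Big[(Z_1^2-1)\Big(\frac1{1+[Z_1]^2}-\frac12\Big)\Big]<0,$$
since the integrand is negative for $|Z_1|<1$ and zero otherwise. So $|T|$ does not have the law of $|N(0,1)|$, and (5) fails. ∎

**Remark 3.** These pilots are not cross-validated fits, but they can be made exact minimizers of the training objective with $\lambda_n=0$. Append to $V$ a vector $Y$ of $n^{10}$ independent fair signs. Give it the coefficients $Cn^{-10}\sum_iY_i$, summed over the training sample, which have norm $O(n^{-4})$. By Hoeffding's inequality, $\max_{i\ne i'}|Y_i^\top Y_{i'}|\le n^6$ with probability tending to one. Every training margin then rises by $C+o(1)$, so the training loss is zero for large $C$. Held-out margins move by $O(n^{-3})$, so those of types II and III stay in the same intervals. Both arguments then apply fold by fold.

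### B.2 Condition (c) in the weighted framework

The weighted form of (c) follows from (a), (c′) and (d). The upper bound is immediate. For the lower bound, use the notation of Lemma 1, fix a unit vector $u$, and put
$$F(x)=\sum_aa\phi'(aX(x)^\top\beta^*)f_a(x)(X(x)^\top u)^2.$$
Between its jumps, $F$ has Lipschitz constant $O(N_u^2)$. Distinct jump points are separated by a fixed distance, since (8) with $v=\beta^*$ gives $\beta_1^*\lesssim1$. For small $t>0$, each jump is therefore $O(t^{-1}\int|F|+tN_u^2)$.

By (10), the sum of the jumps has mean $\beta_1^*u^\top\Gamma u\ge c\kappa$. Hence
$$c\kappa\lesssim t^{-1}\mathbb E[|\psi|(X^\top u)^2]+t\lesssim t^{-1}\big(\mathbb E[\psi^2(X^\top u)^2]\big)^{1/2}+t.$$
Taking $t$ to be a sufficiently small constant proves the lower bound. ∎
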